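# A Martingale Approach to Stochastic Reachability: Exact Chattering for Regular Relaxed Controls with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The martingale method solves a portfolio problem by choosing an attainable outcome and then finding a strategy that generates it. For a controlled diffusion with finitely many actions, the chattering lemma carries out the second step only approximately. Two exact results are proved here. If the action does not affect the covariance, a relaxed control with càdlàg paths that initially mixes two distinguishable actions is reproduced by an ordinary control, with the same law for the whole path. If the action affects the covariance, the data are smooth and uniformly elliptic, and the relaxed feedback control is smooth and uniformly positive, then an ordinary control reproduces the joint law of state and action at every positive time. These ordinary controls are adapted to the driving Brownian motion and switch finitely often after any positive time. The first result rests on a theorem about continuous trading: when there is a martingale measure, every càdlàg self-financing strategy without short sales is an exact sum of such strategies, each trading finitely often.

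## 1. Introduction

Work on control systems with nonconvex action sets has produced two kinds of results. Those of the first kind are approximate. Following Young (1969), one replaces the action by a probability distribution over actions, called a relaxed control. The set of outcomes becomes convex, and the chattering lemma says that each of its points is a limit of outcomes of rapidly switching controls. El Karoui, Nguyen, and Jeanblanc-Picqué (1987) developed this theory for diffusions.

Results of the second kind are exact, but they assume more or conclude less. Beneš (1971) and Duncan and Varaiya (1971) obtained a convex set of attainable densities when the set of available drifts is already convex. Dvoretzky, Wald, and Wolfowitz (1951), and Feinberg and Piunovskiy (2002) in discrete time, eliminated randomization from atomless models while preserving finitely many expectations.

The gap matters when the objective or the constraints involve an entire distribution. It also matters in reinforcement learning, where relaxed controls serve as randomized policies (Wang, Zariphopoulou, and Zhou, 2020). Drawing an independent action at every instant does not give a measurable process. One therefore samples on a grid and accepts an error (Jia, Ouyang, and Zhang, 2025), or uses an extension of the product σ-field (Carmona and Laurière, 2025). See also Kotlov (2026) for a strong formulation of the relaxed dynamics.

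Pliska (1984) solved a portfolio problem by optimizing over attainable wealths and then representing the optimum by a trading strategy. He closed by asking whether a theory of stochastic reachability would extend this decomposition to other control problems. What the extension needs is an exact representation theorem. This paper provides two, for nonlinear diffusions with finitely many actions.

Theorem (5) concerns systems in which the action leaves the covariance unchanged. With one lottery at time zero, the relaxed controls reproducible by finitely many switches are exactly those with càdlàg paths. If two distinguishable actions are mixed initially, the lottery can be eliminated, at the cost of switches accumulating at time zero. Theorem (6) allows the action to affect the covariance. Path laws then cannot be matched in general. Under smoothness, ellipticity, and uniform positivity of the relaxed control, the joint law of state and action is nevertheless matched at every positive time, again without a lottery.

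The closest exact results known to me concern a single system. Yor asked whether Brownian motion with constant drift can be traded so that the gains form a driftless Brownian motion. Rásonyi, Schachermayer, and Warnung (2009) solved an approximate version and a discrete analogue. Prokaj, Rásonyi, and Schachermayer (2011) solved the problem with extra randomness, and Prokaj and Schachermayer (2010) solved it without. On a finite horizon it is a special case of Theorem (5).

Sections 2 and 3 give the formulation and the results. Section 4 proves the theorem about trading, and Section 5 shows how to remove a lottery. Sections 6 and 7 treat the two kinds of systems. Examples and remarks follow.

## 2. Formulation and Preliminaries

Fix a horizon $T<\infty$, a finite set $A$ of actions, and a $d$-dimensional Brownian motion $W$. The state $X$ takes values in $\mathbb R^n$ and starts at a fixed point $x_0$.

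A *control* is an $A$-valued process $\alpha$, progressively measurable for some filtration in which $W$ is a Brownian motion. It is *ordinary* if this filtration is the augmented one generated by $W$. A *step* process is right continuous and piecewise constant, with almost surely finitely many jumps on the closed interval where it is defined. The letter $u$ denotes a uniform variable on $[0,1]$, which will be split into countably many independent ones whenever convenient.

**(1) Assumption (drift control).** The system is
$$dX=g(t,X)\,dt+\sigma(t,X)\,dY,\qquad dY=\theta(t,X,\alpha_t)\,dt+O(t,X,\alpha_t)\,dW,\qquad Y_0=0 .$$
The coefficients are continuous nonanticipative functionals of time and the path of $X$. They are locally Lipschitz in the path, uniformly in time. Moreover $g$ and $\sigma$ have linear growth, $\theta$ is bounded, and $O$ is an orthogonal matrix.

Usually $O$ is the identity; other choices allow, for example, switching between long and short positions. No ellipticity is required. Actions $a,a'$ are *distinguishable* if either $O(0,x_0,a)\ne O(0,x_0,a')$, or $O(\cdot,\cdot,a)\equiv O(\cdot,\cdot,a')$ and $\theta(0,x_0,a)\neq\theta(0,x_0,a')$.

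Let $Q$ be Wiener measure on the space of paths of $Y$, with augmented filtration $(\mathcal F_t)$. The first equation in (1) makes $X$ an adapted functional of $Y$. Write $\theta^a_t=\theta(t,X,a)$ and $O^a_t=O(t,X,a)$.

A *relaxed control* is a progressively measurable process $\pi=(\pi^a)_{a\in A}$ on this space whose values are probability vectors. With $\mathcal E$ denoting the stochastic exponential, set
$$b=\sum_a\pi^a\theta^a,\qquad F=\mathcal E\Big(\int b\cdot dY\Big),\qquad dP^\pi=F_T\,dQ .$$
A control $\alpha$ *reproduces* $\pi$ if $Y$ has law $P^\pi$ and
$$P(\alpha_t=a\mid Y_r,\ r\le t)=\pi^a_t(Y)\quad\text{a.s.},\qquad a\in A,\ 0<t\le T.\tag{2}$$
In that case $\alpha$ and $\pi$ give the same law to the path of $X$ and the same expectation to every bounded nonanticipative running cost.

**(3) Assumption (volatility control).** The system is
$$dX=f(t,X_t,\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,dW .$$
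For each action, $f$ and $\sigma$ are smooth and bounded together with all their derivatives, and $\sigma\sigma^\top$ is uniformly positive definite. The relaxed control is a probability vector $\pi(t,x)$ with the same smoothness, and $\inf_{t,x,a}\pi^a(t,x)>0$.

Here let $L_a$ be the generator for action $a$ and $L_a^*$ its formal adjoint. Let $p(t,\cdot)$ be the time $t$ density of the diffusion with generator $\sum_a\pi^aL_a$ started at $x_0$. By the classical theory of fundamental solutions (Friedman, 1964), $p$ is smooth and positive for $t>0$, and
$$\partial_tp=\sum_aL_a^*(\pi^ap),\qquad |\partial_x^\beta p|\le Ct^{-(n+|\beta|)/2}e^{-|x-x_0|^2/(Ct)},\quad|\beta|\le2.\tag{4}$$

Under either assumption, each control determines a pathwise unique solution.

## 3. Main Results

**(5) Theorem.** *Suppose Assumption (1) holds.*

*(i) Every step control on $[0,T]$ reproduces a càdlàg relaxed control. Conversely, every càdlàg relaxed control is reproduced by a step control that is a nonanticipative function of $W$ and one independent uniform variable.*

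*(ii) If $\pi$ is càdlàg and $\pi_0$ gives positive weight to two distinguishable actions, then $\pi$ is reproduced by an ordinary control that is a step process on $[s,T]$ for every $s>0$.*

**(6) Theorem.** *Suppose Assumption (3) holds. There is an ordinary control, a step process on $[s,T]$ for every $s>0$, such that*
$$P(X_t\in dx,\ \alpha_t=a)=\pi^a(t,x)\,p(t,x)\,dx,\qquad a\in A,\ 0<t\le T.$$

**Remark.** Three features of these statements are unavoidable.

First, switches must be allowed to accumulate at zero. An ordinary step control on $[0,T]$ has a deterministic initial action, whose probability at time $t$ tends to one as $t\downarrow0$.

Second, (5ii) needs some distinction between actions. If they all have the same coefficients, then $Y$ and $W$ generate the same filtration, and the left side of (2) is zero or one.

Third, Theorem (6) cannot hold for path laws. With two scalar volatilities, the relaxed quadratic variation grows at a rate strictly between the two available rates.

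The connection with Pliska's decomposition is as follows. Associate with action $a$ a security with price $S^a=\mathcal E(\int\theta^a\cdot dY)$, so that $Q$ is a martingale measure. Let $\Phi$ be the convex set of nonnegative, adapted, càdlàg, self-financing holdings in this market with initial value one.

**(7) Corollary.** *Under Assumption (1), the outcomes of step controls are exactly those of the form*
$$E[G(Y)1_{\{\alpha_t=a\}}]=E_Q[G\,\phi^a_tS^a_t],\qquad 0<t\le T,\ G\text{ bounded and }\mathcal F_t\text{-measurable},$$
*with $\phi\in\Phi$. If $\phi^a_0$ and $\phi^{a'}_0$ are positive for a distinguishable pair, an ordinary control has this outcome.*

**Proof.** One has $dF=F\sum_a\pi^a\,dS^a/S^a$. Hence $\phi^a=F\pi^a/S^a$ defines a bijection between càdlàg relaxed controls and $\Phi$; the inverse is defined because values stay positive, by (8) below. Now apply Theorem (5). ∎

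The outcome is linear in $\phi$. One can therefore optimize over a convex set first and construct the control afterward, although the system is nonlinear and its action set is finite.

## 4. The Decomposition of a Trading Strategy

This section uses the general model of Harrison and Pliska (1981). On a filtered probability space satisfying the usual conditions, let $Z^a$, $a\in A$, be strictly positive càdlàg martingales. Their paths are bounded away from zero. Jumps and incompleteness are allowed.

Fix a stopping time $\zeta\le T$. A *long strategy* is an adapted càdlàg process $\phi$ on $[\zeta,T]$ with values in $[0,\infty)^A$, whose value $V(\phi)=\phi\cdot Z$ starts at a positive constant and satisfies $dV=\phi_-\cdot dZ$. The corresponding predictable strategy is $\phi_-$. In terms of the predictable portfolio weights $w$,
$$V=V_\zeta\,\mathcal E\Big(\int_\zeta^\cdot\sum_aw^a\,dZ^a/Z^a_-\Big).\tag{8}$$
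For any predictable probability vector $w$, the jumps of this integral exceed $-1$. Thus the paths of (8) are bounded away from zero.

Kardaras and Platen (2013) approximated wealth processes by simple strategies without short sales. The next result is exact. Its final iteration is the one familiar from the open mapping theorem.

**(9) Theorem.** *Let $\phi$ be a long strategy with initial value one. There are long step strategies $\psi^1,\psi^2,\dots$, with initial values $2^{-1},2^{-2},\dots$, such that almost surely $\phi=\sum_i\psi^i$ uniformly on $[\zeta,T]$.*

**Proof.** The first task is to find a long step strategy $\psi\le\phi$ with initial value $1/2$. Put $\tau_0=\zeta$ and $v_0=1/2$. Given $\tau_j\le T$ and $0<v_j<V_{\tau_j}(\phi)$, let $\lambda_j>0$ be the unique solution of
$$\sum_a(\phi^a_{\tau_j}-\lambda_j)^+Z^a_{\tau_j}=v_j .$$
Hold $\psi^a=(\phi^a_{\tau_j}-\lambda_j)^+$ on $[\tau_j,\tau_{j+1})$, where
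$$\tau_{j+1}=\inf\{t\in(\tau_j,T]:\max_a|\phi^a_t-\phi^a_{\tau_j}|>\lambda_j/2\},\qquad\inf\emptyset=\infty .$$
Then $\tau_{j+1}>\tau_j$, and $0\le\psi\le\phi$ on this interval. If $\tau_{j+1}\le T$, put $v_{j+1}=\psi_{\tau_j}\cdot Z_{\tau_{j+1}}>0$.

Up to and including $\tau_{j+1}$, the gap $G=V(\phi)-V(\psi)$ is the value of the nonnegative holdings $(\phi-\psi)_-$. It therefore has the form (8) and is positive. So $v_{j+1}<V_{\tau_{j+1}}(\phi)$, and the induction continues.

Extend the weights of $\phi-\psi$ arbitrarily beyond the intervals so constructed. Formula (8) shows that the numbers $G_{\tau_j}$ are bounded away from zero on almost every path. Since
$$G_{\tau_j}=\sum_a\min(\phi^a_{\tau_j},\lambda_j)Z^a_{\tau_j}\le\lambda_j\sum_aZ^a_{\tau_j},$$
the same is true of the $\lambda_j$. But $\phi$ moves by at least $\lambda_j/2$ between $\tau_j$ and $\tau_{j+1}$, and $\phi$ has left limits. Hence only finitely many $\tau_j$ are finite.

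Call this strategy $\psi^1$, apply the construction to $\phi-\psi^1$, and continue. The value of the $i$th remainder is a nonnegative local martingale starting at $2^{-i}$. Its supremum tends to zero in probability by the maximal inequality, and hence almost surely by monotonicity. Prices are bounded away from zero, so the remaining holdings tend uniformly to zero. ∎

A *timer* is an adapted $A$-valued step process $\alpha$. Its wealth $\Lambda$ starts at one and is always wholly invested in security $\alpha_t$. The sampling argument below is that of Kuhn (1953).

**(10) Corollary.** *For $\phi$ as in Theorem (9), there is a jointly measurable family of timers $\alpha(u)$ such that, almost surely,*
$$\int_0^1\Lambda_t(u)1_{\{\alpha_t(u)=a\}}\,du=\phi^a_tZ^a_t,\qquad a\in A,\ \zeta\le t\le T .$$

**Proof.** Use $u$ to select $\psi=\psi^i$ with probability $2^{-i}$. At each trading time $\tau_j$ of $\psi$, use a fresh component of $u$ to select $a$ with probability $\kappa^a_j=\psi^a_{\tau_j}Z^a_{\tau_j}/V_{\tau_j}(\psi)$. Given $i$, for $\tau_j\le t<\tau_{j+1}$ the integral equals
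$$\prod_{l<j}\Big(\sum_c\kappa^c_l\frac{Z^c_{\tau_{l+1}}}{Z^c_{\tau_l}}\Big)\,\kappa_j^a\frac{Z^a_t}{Z^a_{\tau_j}}=2^i\psi^a_tZ^a_t ,$$
because the $l$th factor is $V_{\tau_{l+1}}(\psi)/V_{\tau_l}(\psi)$. Multiply by $2^{-i}$ and sum over $i$. ∎

## 5. The Removal of a Lottery

Brownian motion provides no randomness at time zero. The remedy is to use infinitely many time blocks, each of which supplies the lottery for the next. The use of fractional parts on blocks accumulating at zero is borrowed from Tsirelson (1975).

Fix $\pi$. Let $R_t$ be the path of $Y$ up to time $t$ under Assumption (1), and let $R_t=X_t$ under Assumption (3). Let $\nu_t$ be its law under the relaxed control.

A *scheme* on $[s,s']$ has three independent inputs: $R_s$ with law $\nu_s$, a uniform variable $u$, and the increments of $W$ on $[s,s']$. It produces a step control and the corresponding solution as nonanticipative measurable functions of these inputs. It is *exact* if, for each $t\in[s,s']$, $R_t$ has law $\nu_t$ and the conditional law of $\alpha_t$ given $R_t$ is the one prescribed by $\pi$.

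A scheme is *$\varepsilon$-blind* if there are an event $B$ with $P(B)\ge1-\varepsilon$, a Borel function $\omega$, and a real Borel function $\xi$ of the Brownian increments such that

- (a) on $B$, one has $\alpha_t=\omega(u,t)$ for all $t\in[s,s')$;
- (b) the measure $P(\{\xi\in\cdot\}\cap B\mid R_{s'})$ is almost surely absolutely continuous.

**(11) Proposition.** *Suppose every interval $[s,T]$, $s>0$, carries an exact scheme. Suppose also that for each $\varepsilon>0$ there is $\delta>0$ such that every $[s,s']\subset(0,\delta]$ carries an exact $\varepsilon$-blind scheme. Then some ordinary control is exact at every $t\in(0,T]$ and is a step process on each $[s,T]$, $s>0$.*

**Proof.** Choose $T=t_0>t_1>\cdots\downarrow0$ and an exact scheme on each block $[t_k,t_{k-1}]$, which is $2^{-k}$-blind for $k\ge2$. Give block $k$ a uniform input $U_k$. Split it into the variable $u_k$ used by the scheme and an independent spare.

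*Step 1: producing the next lottery.* Fix $k\ge2$, and write $R=R_{t_{k-1}}$. If $\rho\in L^1(\mathbb R)$, then
$$\frac1N\sum_{j\in\mathbb Z}\rho\Big(\frac{z+j}N\Big)\longrightarrow\int\rho\qquad\text{in }L^1([0,1],dz).$$
This is clear for continuous $\rho$ with compact support, and follows in general by approximation. By (b), the fractional part of $N\xi_k$, restricted to $B_k$, has a conditional density $\rho_N(R,z)$ given $R$. This density tends in $L^1(dz)$ to $P(B_k\mid R)\le1$. Fix $N$ so that
$$E\int_0^1\min(\rho_N(R,z),1)\,dz\ge1-2^{1-k},$$
and let $H_k$ be this fractional part. It is a function of the Brownian increments on block $k$.

Use the spare to define $U_{k-1}$. On $B_k$, accept $U_{k-1}=H_k$ with probability $\min(1,1/\rho_N(R,H_k))$. In every other case draw $U_{k-1}$ from the density proportional to $1-\min(\rho_N(R,\cdot),1)$. The two contributions to the conditional density sum to one. Thus $U_{k-1}$ is uniform and independent of $R$, and the event
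$$C_k=B_k\cap\{U_{k-1}=H_k\}$$
has probability at least $1-2^{1-k}$.

*Step 2: joining the blocks.* By Step 1, the output $(R_{t_{k-1}},U_{k-1})$ of block $k$ has precisely the law required as input to block $k-1$. The laws obtained by starting at $t_m$ and running forward are therefore consistent in $m$. Kolmogorov's theorem puts all the blocks on one probability space. The Brownian increments on each block are independent of all variables belonging to earlier times. They combine into a Brownian motion $W$ for the filtration generated by the construction.

This gives a control $\alpha$ that is exact at all positive times, and a solution on each $[t_k,T]$. Under Assumption (1), $Y$ is already a continuous path from zero with law $P^\pi$. Under Assumption (3), the coefficients are bounded and $\nu_t\to\delta_{x_0}$, so $X_t\to x_0$ almost surely as $t\downarrow0$. In both cases the equations hold on $[0,T]$.

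*Step 3: the control is ordinary.* Let $\hat u_k$ be obtained from $H_{k+1}$ in the same way that $u_k$ is obtained from $U_k$. Define an ordinary control by
$$\hat\alpha_t=\omega_k(\hat u_k,t),\qquad t_k\le t<t_{k-1},\ k\ge2,$$
and by any fixed action elsewhere.

On $E_m=\bigcap_{k>m}C_k$ one has $\alpha=\hat\alpha$ on $(0,t_m)$ and $U_m=H_{m+1}$. By pathwise uniqueness, the solutions for $\alpha$ and $\hat\alpha$ agree until $\int_0^t1_{\{\alpha_r\ne\hat\alpha_r\}}dr$ becomes positive. Hence, on $E_m$, the pair $(R_{t_m},U_m)$ equals a function of $W$ up to time $t_m$. Running the finitely many later blocks shows that, for $t\ge t_m$, $\alpha_t$ equals on $E_m$ a function of $W$ up to time $t$.

Since $P(E_m)\to1$, $\alpha_t$ is measurable for the augmented filtration of $W$. As $\alpha$ is right continuous on $(0,T]$, it is an ordinary control. ∎

## 6. The Case of Drift Control

Suppose Assumption (1) holds and $\pi$ is càdlàg. Section 4 will be applied under $P^\pi$ to the positive continuous martingales $Z^a=S^a/F$. They satisfy
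$$dZ^a=Z^a(\theta^a-b)\cdot(dY-b\,dt).$$
Thus $\phi^a=\pi^a/Z^a$ is a long strategy whose value is identically one.

A *rule* is a Borel function $\alpha(u,t,y)$ that depends on the path $y$ only up to time $t$, and is a step function of $t$ for $du\times Q$-almost every $(u,y)$. The timers of Corollary (10) can be taken to be rules. Indeed, they are functions of $u$ and countably many adapted step processes. In the Brownian filtration these processes are predictable, and so are indistinguishable from processes predictable for the unaugmented filtration (Revuz and Yor, 1999, Sec. V.3; Jacod and Shiryaev, 2003, Lemma I.2.17).

**(12) Lemma.** *Let $0\le s<s'\le T$. Suppose a rule on $[s,s']$, with wealth $\Lambda$ measured from time $s$, satisfies*
$$\int_0^1\Lambda_t(u)1_{\{\alpha(u,t,Y)=a\}}\,du=\pi^a_t,\qquad a\in A,\ s\le t\le s'.\tag{13}$$
*Then it defines an exact scheme, in which the conditional law of $u$ given $R_{s'}$ has density $\Lambda_{s'}(u)$.*

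**Proof.** Give $(u,R_{s'})$ the law $\Lambda_{s'}(u)\,du\,dP^\pi$. Its density with respect to $du\,dQ$ is
$$F_s\,\mathcal E\Big(\int_s^\cdot\theta^{\alpha_t}_t\cdot dY_t\Big)_{s'} .$$
Since $\theta$ is bounded, Girsanov's theorem shows that $dW=(O^{\alpha_t}_t)^\top(dY-\theta^{\alpha_t}_tdt)$ defines Brownian increments on $[s,s']$. They are independent of $(u,R_s)$, which has law $du\times\nu_s$. The system equations hold, and exactness follows from (13) and Bayes' formula.

It remains to show that $Y$ is adapted to the augmented filtration $(\mathcal H_t)$ generated by the inputs. Let $s=\tau_0<\tau_1<\cdots$ be the initial time and the switching times. Suppose $\tau_j$ is an $\mathcal H$-stopping time and $Y$ stopped at $\tau_j$ is $\mathcal H_{\tau_j}$-measurable. Then $\alpha_{\tau_j}$ is also $\mathcal H_{\tau_j}$-measurable.

Let $Y'$ agree with $Y$ until $\tau_j$ and thereafter solve the system with the action frozen at $\alpha_{\tau_j}$. It is $\mathcal H$-adapted, and $Y'=Y$ up to and including $\tau_{j+1}$. Since the rule is nonanticipative, $\tau_{j+1}$ is the début of the progressive set
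$$\{t>\tau_j:\alpha(u,t,Y')\neq\alpha_{\tau_j}\}.$$
This completes the induction. There are finitely many switches, so $Y$ and $\alpha$ are $\mathcal H$-adapted. ∎

**(14) Lemma.** *If $\pi_0$ gives positive weight to distinguishable actions $a,a'$, the blind schemes required by Proposition (11) exist.*

**Proof.** Given $\varepsilon\in(0,1)$, put $q=\varepsilon/2$. Choose $\eta>0$ and an integer $M$ with
$$(1-q)(1+\eta)^{10}\le1,\qquad 1/M\le\eta\min(\pi^a_0,\pi^{a'}_0).$$

*The blind control.* Divide $[s,s')$ into $M$ equal cells. Draw independently an action $a^*$ with law $\pi_0$ and a uniform time $r\in[s,s')$. On the cell containing $r$, use $a$ before $r$ and $a'$ from $r$ onward. Elsewhere use $a^*$. This defines $\omega(u,t)$. It has at most three switches, and at any time it selects each $c\in A$ with probability at most $(1+\eta)\pi^c_0$.

*Making it exact.* Let $\tau$ be the first time at which, for some $c$, either $Z^c\notin((1+\eta)^{-1},1+\eta)$ or $\pi^c<\pi^c_0/(1+\eta)$. Then $\tau>0$ almost surely. Put $\zeta=(\tau\vee s)\wedge s'$.

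The *first rule* follows $\omega$ before $\zeta$. From $\zeta$ onward it follows the timers that Corollary (10) gives for $\phi$, using an independent component of $u$. Its average holdings are
$$\chi^c_t=(Z^c_t)^{-1}\int_0^1\Lambda_t(u)1_{\{\alpha_t(u)=c\}}\,du .$$
There are at most four holding periods before $\zeta$, so $\Lambda\le(1+\eta)^8$ on $[s,\zeta]$. From $\zeta$ onward, $\chi=\phi\int\Lambda_\zeta(u)\,du$. Bounded convergence and the stochastic Fubini theorem show that $\chi$ is a long strategy with initial value one. For $s\le t<\zeta$,
$$\chi^c_tZ^c_t\le(1+\eta)^9\pi^c_0\le(1+\eta)^{10}\pi^c_t .$$
Thus $(1-q)\chi\le\phi$ throughout, and $(\phi-(1-q)\chi)/q$ is a long strategy with initial value one. Let the *second rule* be its family of timers.

Use the first rule with probability $1-q$ and the second with probability $q$. The combined rule satisfies (13), so it defines an exact scheme.

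*Checking blindness.* For $c\in A$, define the functional $W^c=\int(O^c)^\top(dY-\theta^c\,dt)$ of $Y$. For a unit vector $e$, put $D=e\cdot(W^a-W^{a'})$.

If $O^a_0\ne O^{a'}_0$, choose $e$ so that $d\langle D\rangle/dt=|(O^a-O^{a'})e|^2$ is positive at zero. In the other case of distinguishability, $D$ is continuously differentiable, and $e$ can be chosen so that its derivative at zero is nonzero. Let $\tau'>0$ be the first zero of the relevant derivative. The image of Lebesgue measure on $[0,\tau')$ under $D$ is almost surely absolutely continuous. This follows from the occupation times formula in the first case and from a change of variables in the second.

Let $B$ be the event that the first rule is used and $\tau\wedge\tau'>s'$. If $s'\le\delta$, then
$$P(B)\ge1-q-P^\pi(\tau\wedge\tau'\le\delta),$$
which exceeds $1-\varepsilon$ for small $\delta$. Condition (a) holds by construction.

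Take $\xi=e\cdot(W_{s'}-W_s)$. On $B$ one has $\xi=K+D_r$, where $K$ depends only on $R_{s'}$, on $a^*$, and on the cell containing $r$. By Lemma (12), the conditional law of $u$ given $R_{s'}$ is absolutely continuous. There are finitely many choices of $a^*$ and the cell, so (b) follows. ∎

**Proof of Theorem (5).** Let $\alpha$ be a step control. The law of $Y$ is equivalent to $Q$. Let $\pi^a$ be the optional projection of $1_{\{\alpha=a\}}$ on the augmented filtration of $Y$. The optional projection of a bounded càdlàg process is càdlàg (Dellacherie and Meyer, 1982, VI.47), and (2) holds. By Lévy's theorem, $Y-\int b\,dt$ is a Brownian motion in that filtration. Since $b$ is bounded, Girsanov's theorem identifies the law of $Y$ as $P^\pi$.

The converse in (i) follows from Corollary (10) and Lemma (12) on $[0,T]$. The same results give exact schemes on every $[s,T]$. Part (ii) now follows from Lemma (14) and Proposition (11). ∎

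## 7. The Case of Volatility Control

Suppose Assumption (3) holds. Different actions can now give mutually singular path laws, so the accounting is done with densities on the state space.

Consider finitely many *modes* $h$, each assigned an action with generator $L_h$, and constant *basic* jump rates $\lambda_{hh'}$. Let $m_h(t,x)$ be positive smooth functions on $[s,s']\times\mathbb R^n$, $s>0$, with $\sum_hm_h=p$. Assume that $m_h$, its time derivative, and its first two space derivatives are bounded by a Gaussian function of $x$. Define
$$e_h=\partial_tm_h-L_h^*m_h-\sum_{h'}(m_{h'}\lambda_{h'h}-m_h\lambda_{hh'}).$$
The following lemma uses the familiar device of sending probability from modes with a surplus to modes with a deficit.

**(15) Lemma.** *Suppose $\sum_he_h=0$. Start the state and mode with densities $m_h(s,\cdot)$. In addition to the basic jumps, make extra jumps from $h$ to $h'$ at rate*
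$$\frac{e_h^-\,e_{h'}^+}{m_h\sum_le_l^+}\qquad(0/0=0).$$
*Then there are finitely many jumps, and the densities at time $t$ are $m_h(t,\cdot)$. The expected number of extra jumps out of $h$ is $\iint e_h^-\,dx\,dt$.*

**Proof.** Construct the process from one jump to the next, using $W$ for the diffusion and components of $u$ for the exponential clocks and marks. The rates are locally bounded and the diffusion coefficients are bounded. Hence jumps cannot accumulate.

Let $\Gamma(t,x)$ be the full rate matrix. Applied to $m$, the extra rates give inflow $e_h^+$ and outflow $e_h^-$ at mode $h$. Thus $\partial_tm_h=L_h^*m_h+(m\Gamma)_h$, and $m\Gamma$ is integrable. Let $P^0$ be the transition kernel without jumps. Testing against solutions of the backward equation gives
$$m(t)=m(s)P^0_{s,t}+\int_s^t(m\Gamma)(r)P^0_{r,t}\,dr .$$
Let $P^K$ be the transition kernel for the bounded rates $\Gamma^K=\Gamma1_{\{|x|\le K\}}$. Then
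$$m(t)=m(s)P^K_{s,t}+\int_s^t\big(m(\Gamma-\Gamma^K)\big)(r)P^K_{r,t}\,dr .$$
Indeed, both sides solve the preceding integral equation with rates $\Gamma^K$ and source $m(\Gamma-\Gamma^K)$, and Gronwall's inequality gives uniqueness in total variation.

As $K\to\infty$, the last integral tends to zero in total variation. The first term tends to the law of the constructed process, since the truncated process agrees with it until $|X|$ reaches $K$. This identifies the densities. Integrating the extra rates against them gives the last assertion. ∎

Take the modes to be the actions, with $m_a=\pi^ap$ and no basic jumps. By (4), the hypotheses hold. Drawing the initial mode with probabilities $m_h(s,X_s)/p(s,X_s)$ gives an exact scheme on any $[s,T]$.

To obtain a blind scheme, most of the probability will be put in a layer that switches rapidly without consulting the state. The term of order $1/\lambda$ below is the usual corrector of averaging theory (cf. Kurtz, 1973).

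**(16) Lemma.** *The blind schemes required by Proposition (11) exist.*

**Proof.** Write $\bar\pi=\pi(0,x_0)$ and $\bar L=\sum_a\bar\pi^aL_a$. Given $\varepsilon\in(0,1)$, put $q=\varepsilon/4$.

Since $\pi$ is continuous and uniformly positive, there are $\delta_0>0$ and a smooth positive function $w(x)$ with the following properties: it is constant outside a compact set, it equals $1-q$ on a ball $J$ centered at $x_0$, and $w\bar\pi^a<\pi^a$ on $[0,\delta_0]\times\mathbb R^n$ for all $a$. Let $\chi$ be smooth, compactly supported, and equal to one on $J$. Set
$$v=wp,\qquad r_a=\bar\pi^a(L_a^*v-\bar L^*v),\qquad\text{so that}\quad\sum_ar_a=0 .$$

Fix $0<s<s'\le\delta\le\delta_0$. Use modes $(a,1)$ and $(a,2)$, both with action $a$, and densities
$$m_{a,1}=\bar\pi^av+\chi r_a/\lambda,\qquad m_{a,2}=\pi^ap-m_{a,1}.$$
They are positive for large $\lambda$, because $\chi$ has compact support. The basic jumps occur only in layer 1, where a Poisson clock of rate $\lambda$ redraws the action from $\bar\pi$. By (4), $\sum_he_h=0$. Lemma (15) therefore gives an exact scheme.

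The net basic inflow to $(a,1)$ is $\lambda\bar\pi^av-\lambda m_{a,1}=-\chi r_a$. Consequently
$$e_{a,1}=\bar\pi^a(\partial_tv-\bar L^*v)-(1-\chi)r_a+\lambda^{-1}(\partial_t-L_a^*)(\chi r_a).\tag{17}$$
On $J$ the second term vanishes, and
$$\partial_tv-\bar L^*v=(1-q)\sum_aL_a^*\big((\pi^a-\bar\pi^a)p\big).$$
Since $|\pi-\bar\pi|\le C(t+|x-x_0|)$, the bounds (4) show that this has $L^1(J)$ norm $O(t^{-1/2})$. Outside $J$, the first two terms of (17) have $L^1$ norms bounded uniformly in $t$, again by (4). Hence the expected number of extra jumps out of layer 1 is at most
$$C_1\sqrt\delta+C_2/\lambda .$$
Here $C_1$ does not depend on $s,s',\delta,\lambda$, and $C_2$ does not depend on $\lambda$.

For large $\lambda$ and $x\in J$, one has $m_{a,1}(s,x)/p(s,x)\ge(1-2q)\bar\pi^a$. The initial mode can therefore be drawn as follows. Use $u$ to draw $a^*$ from $\bar\pi$ and to toss an independent coin with success probability $1-2q$. If the coin succeeds and $X_s\in J$, start in $(a^*,1)$. Otherwise draw from the remaining conditional mass.

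Let $B$ be the event that the coin succeeds, $X_s\in J$, and there is no extra jump. On $B$ the control is determined by $a^*$ and the marked Poisson clock, so (a) holds. Moreover
$$P(B^c)\le2q+P(X_s\notin J)+C_1\sqrt\delta+C_2/\lambda .$$
Choose $\delta$ so that the two middle terms total at most $q$ for all $s\le\delta$. Then, for the given interval, choose $\lambda$ so that the last term is at most $q$.

For (b), let $\xi$ be the first coordinate of the Brownian increment over the first half of $[s,s']$. Take a rational time $s''<s'$ in the second half and an action $a$. Let $X'$ start from $X_{s''}$ and use $a$ thereafter. Given the past at $s''$, $X'_{s'}$ has a density by ellipticity. Since $\xi$ has a density, so does $(\xi,X'_{s'})$. There are finitely many jumps, so almost surely $X_{s'}=X'_{s'}$ for one of the countably many pairs $(s'',a)$. Thus $(\xi,X_{s'})$ has a density, which implies (b). ∎

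**Proof of Theorem (6).** Combine the exact schemes following Lemma (15) with Lemma (16) and Proposition (11). ∎

## 8. Example: An Entropy Criterion

Let $dY=\alpha\,dt+dW$ in one dimension, with $A=\{-1,1\}$. The controller cannot remain idle, but is penalized for making the path statistically different from pure noise. The objective is
$$E[G(Y_T)]-H(\operatorname{Law}(Y)\mid Q),$$
where $H$ is relative entropy and $G$ is continuously differentiable with $\sup|G'|<1$.

The first subproblem is static. By the Gibbs variational principle, the maximum over all laws is $\log E_Q[e^{G(Y_T)}]$. It is attained only at the density proportional to $e^{G(Y_T)}$. Clark's formula gives the corresponding drift:
$$b_t=\frac{E_Q[G'(Y_T)e^{G(Y_T)}\mid\mathcal F_t]}{E_Q[e^{G(Y_T)}\mid\mathcal F_t]} .$$
This process is continuous, and $|b|<1$.

The second subproblem is solved by Theorem (5ii) with $\pi^{\pm1}=(1\pm b)/2$. Thus an ordinary control with values $\pm1$ attains the maximum. No control adapted to $Y$ does so, because its drift in the filtration of $Y$ has modulus one.

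## 9. Example: Geometric Brownian Motion

Consider the market in Section 6 of Pliska (1984). The discounted return on the stock is $\sigma(dW+\kappa\,dt)$, with Sharpe ratio $\kappa>0$. Let $\gamma(t,X)$ be a continuous, nonanticipative, Lipschitz functional of the discounted wealth path. An investor who holds the discounted amount $\alpha_t\gamma(t,X)/\sigma$ in the stock, with $\alpha_t=\pm1$, has
$$dX=\gamma(t,X)\,dY,\qquad dY=\alpha_t(\kappa\,dt+dW).$$
Wealth is a martingale under the risk neutral measure, so these strategies are admissible in Pliska's sense. The two actions are distinguishable.

Let $b$ be any adapted càdlàg functional of $Y$ with $|b|\le\kappa$ and $|b_0|<\kappa$. Apply Theorem (5ii) with $\pi^{\pm1}=(1\pm b/\kappa)/2$. It gives a strategy, based on the stock price alone, for which
$$dX=\gamma(t,X)(b_t\,dt+d\widetilde W_t),$$
where $\widetilde W$ is a Brownian motion in the filtration of $Y$. The sign $\alpha$ changes finitely often after any positive time. Yor's problem is the case $\gamma=1$, $b=0$.

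Theorem (6) has a parallel consequence for prices. Let $A=\{a_0,a_1\}$ with $0<a_0<a_1$, and let the log price satisfy $dX=-\tfrac12\alpha^2dt+\alpha\,dW$. Let $\ell(t,x)$ be a smooth local volatility with bounded derivatives and values in a compact subset of $(a_0,a_1)$. Take
$$\pi^{a_1}=(\ell^2-a_0^2)/(a_1^2-a_0^2).$$
The result is a complete market, driven by one Brownian motion, whose volatility takes only two values. Its time zero call prices equal those of the local volatility model for every strike and every maturity up to $T$. In particular they can be exactly Black–Scholes prices.

This goes in the opposite direction from the mimicking theorem of Gyöngy (1986). Other constructions with prescribed marginals appear in Albin (2008) and, with an external regime variable, in Jourdain and Zhou (2020).

## 10. Concluding Remarks

For the systems treated here, regular relaxed controls that mix at the start describe outcomes that ordinary controls attain exactly. Under drift control the relation with continuous trading is literal. Actions are securities, relaxed controls are continuously rebalanced portfolios, and switching rules are market timers.

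The results have limits. The action set is finite. The number of switches after a positive time is almost surely finite, but Theorem (5) gives no bound on its expectation. By (5i), a relaxed control without a càdlàg version cannot be reproduced with finitely many switches; whether an ordinary control can reproduce it with infinitely many is not settled here. Theorem (6) covers smooth elliptic models and one date at a time. Joint laws at several dates, and degenerate volatility control, remain to be studied.
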